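# Tails, depth and edge recovery for Bayesian neural network priors in mildly ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the tails of the weights affect edge recovery with Bayesian neural network priors. The forward map is linear and smoothing of finite order $\kappa>0$, and the noise is white with level $\eta\to0$. The error is the squared $L^2$ error, truncated pointwise at one. The prior is a tanh network with $L$ hidden layers and independent weights, either of slowly growing width or infinitely wide with rapidly decaying scales. Suppose the weight density decays like $\exp(-|w|^{\theta+o(1)})$. If $\theta=0$, as for Cauchy weights, and $L\ge3$, the posterior recovers every piecewise analytic function with error at most $\eta^{2/(2\kappa+1)-o(1)}$. This exponent is minimax in every dimension. If $\theta>0$, the error for a step with a flat edge is exactly $\eta^{2/(2\kappa+1+\theta/L)+o(1)}$. For a closed analytic edge, $L$ is replaced by $L-1$. Among these priors with $L\ge 3$, the condition $\theta=0$ is therefore necessary and sufficient for the optimal exponent. The main tool is a stability estimate whose constant depends on the Cauchy penalty of the weights and not on the width. For bounded noise, the analysis also separates Cauchy from Gaussian MAP estimators at all sufficiently large widths.

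## 1. Introduction

In a linear inverse problem, a function $u$ on a domain $\mathcal D$ is to be recovered from indirect data
$$y=Au+\eta\xi, \tag{1}$$
where $A$ is a smoothing operator, $\xi$ is noise and $\eta>0$ is the noise level. The Bayesian approach conditions a prior $\mu^0$ on $y$ to obtain a posterior $\mu^y$. When the true function $u^\dagger$ has jumps, one wants a prior whose posterior keeps them sharp.

Li, Dunlop and Stadler [15] proposed neural networks with heavy-tailed weights for this purpose. For suitable activations they proved that the derivative of a prior sample is heavy-tailed. In their experiments, Cauchy weights gave sharper reconstructions than Gaussian weights. Their theorems concern the prior. They leave open whether the posterior recovers edges, how accurately it does so, and whether heavy tails are needed. We answer these questions for mildly ill-posed problems in the small-noise limit.

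*Approach.* The data control $A(u-u^\dagger)$, which measures $u-u^\dagger$ only in a negative Sobolev norm. One usually passes to a stronger norm by using the smoothness of posterior samples, but a prior designed to produce jumps provides little smoothness. We use the Cauchy penalty $\sum_i\log(1+w_i^2)$ instead. A network with a moderate penalty is close to a rational function of moderate degree, whatever its width. Such a function can hide from $A$ only on a small set.

It then remains to find the prior cost of an edge. An edge of thickness $\delta$ can be built from weights of size $\delta^{-1/\ell}$ in $\ell$ successive layers. We show that this is essentially the best possible, with $\ell=L$ for a flat edge and $\ell=L-1$ for a closed one.

*Contributions.* Let $A$ be smoothing of order $\kappa>0$ on $[-1,1]^d$, and let the scales of the weights satisfy Assumption 2.2. This covers the three priors of [15] at slowly growing width, as well as a fixed infinitely wide prior.

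(1) For three or more hidden layers and tails of order $\theta=0$ (Definition 2.1), the posterior attains the minimax exponent $2/(2\kappa+1)$ for the truncated squared error over piecewise analytic functions. Outside an arbitrarily small fixed fraction of the domain, its error is at most $\eta^{1-o(1)}$.

(2) For tails of order $\theta>0$, we prove matching upper and lower bounds with exponent $2/(2\kappa+1+\theta/\ell)$ for steps with a flat or a closed analytic edge. Gaussian, Laplace and Weibull-type weights thus lose a power of $\eta$.

(3) We prove a stability estimate that is independent of the width. For bounded noise and $L\ge3$, Cauchy MAP estimators achieve the exponent in (1) at every sufficiently large width, and Gaussian ones at none of these widths.

*Paper outline.* Sec. 2 reviews earlier work, defines the priors and proves the deterministic results on network outputs. Sec. 3 treats minimizers and the posterior, and contains the main result, Theorem 3.2. Sec. 4 gives examples and Sec. 5 concludes. The appendices contain the network constructions and two lower bounds.

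## 2. Prior modeling with neural networks

Throughout, $\mathcal D=[-1,1]^d$, $\kappa>0$ and
$$p=\frac{2}{2\kappa+1}\in(0,2).$$
Constants $c,C>0$ may change from line to line. They never depend on $\eta$ or on the width. We write $X\preceq Y$ if, for every $\nu>0$, we have $X\le\eta^{-\nu}Y$ for all small $\eta$. The symbol $|\cdot|$ denotes the $\ell^2$ norm of a vector or the measure of a set. Errors are measured by
$$\mathcal E(u,u')=\int_{\mathcal D}\min(|u-u'|^2,1),\qquad \|v\|_{p,\infty}=\sup_{\lambda>0}\lambda\,|\{|v|>\lambda\}|^{1/p}.$$
The second quantity is a quasi-norm, and $\|v\|_{p,\infty}\le\|v\|_{L^p}\le C\|v\|_{L^2}$. The layer-cake formula gives
$$\int_{\mathcal D}\min(|v|,G)^2\le CG^{2-p}\|v\|_{p,\infty}^p\qquad(G>0). \tag{2}$$
We write $\|v\|_{H^{-\kappa}}$ for the $H^{-\kappa}(\mathbb R^d)$ norm of the extension of $v$ by zero, and set
$$\|v\|_*=\sup\Big\{\int v\varphi:\ \varphi\in C_c^\infty(\operatorname{int}\mathcal D),\ \|\varphi\|_{H^\kappa(\mathbb R^d)}\le1\Big\}.$$
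Then $\|v\|_*\le\|v\|_{H^{-\kappa}}\le\|v\|_{L^2}$.

### 2.1. Related literature

Total variation priors lose their edge-preserving character under mesh refinement [14]. Proposed alternatives include Cauchy difference priors [17] and the network priors of [15], which build on Neal [20]. Soto [25] proved functional convergence of wide stable networks and of their posteriors at fixed data. Habscheid and Glaubitz [9] developed hierarchical versions and algorithms.

In direct regression, near-optimal contraction rates are known for networks with Gaussian weights [12] and with heavy-tailed weights [6, 22]; see also [1]. Imaizumi and Fukumizu [10] treat piecewise smooth regression functions. The closest study of the role of tails is by Agapiou, Castillo and Egels [2]. They obtain tail-dependent rates in regression for series priors and shallow ReLU networks, with a matching lower bound for series priors. That depth makes the tails of a Gaussian network heavier was shown in [28].

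For ill-posed problems, Agapiou and Wang [3] show that Laplace wavelet priors can outperform Gaussian priors. Candès and Donoho [4] obtain optimal non-Bayesian rates for $C^2$ edges in tomography. Zhu, Wang and Zhang [29] prove convergence of regularization by expanding networks. We are not aware of an earlier contraction rate for a network prior in an ill-posed problem with a discontinuous truth.

Several of our tools are borrowed. Networks were compared with rational functions by Telgarsky [26], and inverse inequalities for univariate rational functions are classical [23]. Our approximation of tanh uses the multipole idea of [16], and Lemma 2.4 is a Cartan-type estimate. Fast approximation of analytic functions by shallow networks goes back to [18]. The posterior analysis uses the testing method of [8], combined with a stability estimate as in [11] and with the lower-bound principle of [5].

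### 2.2. Neural network priors

We use the architecture of [15]:
$$h^{(0)}=x,\qquad h^{(l+1)}=\tanh\big(b^{(l)}+V^{(l)}h^{(l)}\big)\quad(0\le l<L),\qquad \Psi(w)=V^{(L)}h^{(L)}.$$
The vector $w=(w_{\rm hid},V^{(L)})$ collects all weights and biases. Each hidden layer may have countably many neurons, provided $w\in\ell^2$. We say that $w$ has *width* $D$ if all weights attached to hidden neurons of index larger than $D$ vanish.

Since tanh is 1-Lipschitz and vanishes at zero, induction over the layers gives
$$\|\Psi(w)-\Psi(w')\|_\infty\le CW^L|w-w'|\qquad\text{if } |w|,|w'|\le W,\ W\ge1. \tag{3}$$
The Cauchy and Gaussian penalties are
$$R_{\rm C}(w)=\sum_i\log(1+w_i^2),\qquad R_{\rm G}(w)=\tfrac12|w|^2.$$

### 2.3. Weight distributions

**Definition 2.1.** A positive continuous probability density $q$ has *order* $\theta\in[0,\infty)$ if $\int|z|^\gamma q(z)\,dz<\infty$ for some $\gamma\in(0,2]$ and
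$$\lim_{|z|\to\infty}\frac{\log\log(1/q(z))}{\log|z|}=\theta.$$

Cauchy, Student and symmetric $\alpha$-stable densities with $\alpha<2$ have order $0$. The Laplace density has order $1$, and the Gaussian density has order $2$.

Under the prior $\mu^0$ we take $w_i=\tau_i\zeta_i$, with independent $\zeta_i$ and deterministic scales $\tau_i\in[0,1]$ that may depend on $\eta$. The hidden $\zeta_i$ have density $q$. The output $\zeta_i$ either all have density $q$ or are all standard normal. This includes the Cauchy, Cauchy–Gaussian and Gaussian priors of [15]. Put
$$m=\lceil\log^{2d+4}(1/\eta)\rceil.$$

**Assumption 2.2.** For every $s>0$, $\sum_i\tau_i^s\preceq1$. Moreover, $1/\tau_i\preceq1$ uniformly over the weights of the subnetwork of width $m$.

There are two main examples.

(a) The width is $D$, with $m\le D\preceq1$, and the scales of this finite network lie in $[D^{-C},1]$. Both unscaled weights and the scaling $D^{-1/\alpha}$ are allowed.

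(b) The width is infinite and $\tau_i=\exp(-\log^2j)$, where $j$ is the largest index of a hidden neuron attached to $w_i$. This prior does not depend on $\eta$, $A$ or $u^\dagger$. Decaying scales of this kind appear in [6, 24].

### 2.4. Outputs of networks with bounded Cauchy penalty

We first show that the penalty bounds the algebraic complexity of the output.

**Lemma 2.3.** *Let $B\ge1$, $0<\rho\le1$ and $R_{\rm C}(w)\le B$. Then $|h^{(L)}|\le CB^{L/2}$ on $\mathcal D$. There are polynomials $P$ and $Q>0$ of degree at most $C(B+\log(1/\rho))^C$ such that $|\Psi(w)-P/Q|\le\rho$ on $\mathcal D$.*

*Proof.* With $a_j=\pi^2(j+\frac12)^2$, we have $\tanh z=\sum_{j\ge0}2z/(z^2+a_j)$. Let $\beta_j$ be the power of two in $[a_j,2a_j)$. For an integer $k\ge1$ define
$$r(z)=\sum_{j<2^k}\frac{2z}{z^2+a_j}\Big[1-\Big(\frac{\beta_j-a_j}{z^2+\beta_j}\Big)^k\Big],\qquad r_0(z)=\sum_{j\ge0}\frac{2z}{z^2+a_j}\Big[1-\Big(\frac{z^2}{a_j}\Big)^{2k}\Big].$$
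Each bracket cancels the factor $z^2+a_j$. Thus $r_0$ is a polynomial of degree less than $4k$. The $\beta_j$ with $j<2^k$ take at most $2k+3$ values $\beta$. Hence $r$ is rational of degree at most $10k^2$, with denominator $\prod_\beta(z^2+\beta)^k$.

The brackets in $r$ lie in $[1-2^{-k},1]$, and $\sum_{j\ge2^k}2/a_j\le2^{-k}$. For real $z$ this gives
$$|r(z)|\le\min(|z|,1),\qquad |r(z)-\tanh z|\le2^{1-k}|z|. \tag{4}$$
The same bounds hold for $r_0$ when $|z|\le1$.

Let $w_{(i)}$ be the vector of incoming weights of neuron $i$, including its bias. From $R_{\rm C}(w)\le B$ we get
$$|w|\le e^B,\qquad\sum_i\min(|w_{(i)}|^2,1)\le2B. \tag{5}$$
Set $H^2=(d+1)(3B)^L$, and call a neuron *large* if $|w_{(i)}|>1/H$. There are at most $2BH^2$ large neurons. Replace tanh by $r$ in these and by $r_0$ in all others, and denote the new layers by $\tilde h^{(l)}$.

We claim that $1+|\tilde h^{(l)}|^2\le(d+1)(3B)^l$ on $\mathcal D$. This holds for $l=0$. If it holds for some $l<L$, then $r_0$ is evaluated only on $[-1,1]$ in the next layer. By (4) and (5), $|\tilde h^{(l+1)}|^2\le2B(1+|\tilde h^{(l)}|^2)$, which proves the claim. The same argument applies to $h^{(l)}$. Moreover,
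$$|h^{(l+1)}-\tilde h^{(l+1)}|\le e^B|h^{(l)}-\tilde h^{(l)}|+2^{1-k}e^BH.$$
The two outputs therefore differ by at most $2^{1-k}LHe^{(L+1)B}$. This is at most $\rho$ for some $k\le C(B+\log(1/\rho))$.

It remains to bound the degree. Suppose that all components of $\tilde h^{(l)}$ lie in the space $\{P/Q_l:\deg P\le N_l\}$, where $Q_l>0$ and $\deg Q_l\le N_l$. This is true for $l=0$, with $N_0=1$. The space contains the constants and is finite-dimensional, hence closed under pointwise limits. So the input of each neuron in the next layer has the form $P_i/Q_l$.

All neurons that use $r_0$ share the denominator $Q_l^{4k}$, however many there are. Each large neuron contributes the denominator $\prod_\beta(P_i^2+\beta Q_l^2)^k$. The numerators obey the same degree bounds. We may thus take $N_{l+1}\le(4k+20BH^2k^2)N_l$, and the lemma follows. ∎

The next lemma says that a polynomial is nearly constant, in the relative sense, on most small cubes.

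**Lemma 2.4.** *Let $P$ be a real polynomial of degree at most $N$, with $N\ge1$, and let $t>0$. There is a set $E\subset\mathcal D$ with $|E|\le CN^{d+2}t$ such that*
$$|P(x+z)-P(x)|\le\tfrac13|P(x)|\qquad\text{for }x\in\mathcal D\setminus E,\ z\in[-t,t]^d.$$

*Proof.* Let $\Lambda=1/(4dt)$. Let $E$ be the set where $|\partial_j\partial^\alpha P|>\Lambda|\partial^\alpha P|$ for some $j$ and some multi-index $\alpha$.

For a nonzero univariate polynomial $f$ of degree at most $N$ with complex roots $z_i$, we have $f'/f=\sum_i(s-z_i)^{-1}$. Hence $|f'(s)|>\Lambda|f(s)|$ forces $s$ to lie within $N/\Lambda$ of a root. Such $s$ form a set of measure at most $2N^2/\Lambda$. For $f=0$ this set is empty. Fubini's theorem and a sum over at most $d(N+1)^d$ pairs $(j,\alpha)$ give the bound on $|E|$.

Outside $E$ we have $|\partial^\alpha P(x)|\le\Lambda^{|\alpha|_1}|P(x)|$ for all $\alpha$. Taylor's formula gives $|P(x+z)-P(x)|\le(e^{1/4}-1)|P(x)|$. ∎

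**Theorem 2.5 (stability at any width).** *There is a constant $C=C(d,L,\kappa)$ such that the following hold for all $B\ge1$.*

*(i) If $R_{\rm C}(w),R_{\rm C}(w')\le B$ and $\|\Psi(w)-\Psi(w')\|_*\le\epsilon$ for some $\epsilon>0$, then*
$$\|\Psi(w)-\Psi(w')\|_{p,\infty}\le C(B+|\log\epsilon|)^C\,\epsilon.$$

*(ii) For $0<\rho\le1$, the set $\{\Psi(w):R_{\rm C}(w)\le B\}$ is covered by $\exp(C(B+\log(1/\rho))^C)$ balls of radius $\rho$ in $L^2(\mathcal D)$.*

*Proof.* (i) By Lemma 2.3, $\Psi(w)-\Psi(w')$ is uniformly within $2\epsilon$ of a function $v=P/Q$, with $Q>0$ and degrees at most $N\le C(B+|\log\epsilon|)^C$. Then $\|v\|_*\le C\epsilon$, and it suffices to bound $\|v\|_{p,\infty}$.

Let $0<t<1/4$ and $\mathcal D_t=[-1+2t,1-2t]^d$. Let $\psi_t=t^{-d}\psi(\cdot/t)$, where $\psi$ is a smooth even probability density supported in $[-1,1]^d$. Apply Lemma 2.4 to $P$ and $Q$. For $x\in\mathcal D_t$ outside a set of measure $CN^{d+2}t$, all values of $v$ on $x+[-t,t]^d$ lie between $v(x)/2$ and $2v(x)$. At these points, $|v(x)|\le2|\psi_t*v(x)|$.

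If $\varphi\in L^2$ is supported in $\mathcal D_t$, then $\psi_t*\varphi\in C_c^\infty(\operatorname{int}\mathcal D)$ and $\|\psi_t*\varphi\|_{H^\kappa}\le Ct^{-\kappa}\|\varphi\|_{L^2}$. By duality, $\|\psi_t*v\|_{L^2(\mathcal D_t)}\le Ct^{-\kappa}\epsilon$. Chebyshev's inequality now yields
$$|\{|v|>\lambda\}|\le CN^{d+2}t+C\lambda^{-2}t^{-2\kappa}\epsilon^2.$$
This also holds trivially for $t\ge1/4$. For $t=(\epsilon/\lambda)^p$, the right side is at most $CN^{d+2}(\epsilon/\lambda)^p$.

(ii) We use two standard facts. The positivity sets of an $n$-dimensional space of functions have VC dimension at most $n$ [7, Theorem 7.2]. A class of functions bounded by $G\ge1$, whose subgraphs have VC dimension at most $n$, is covered by $(CG/\rho)^{Cn}$ balls of radius $\rho/2$ in $L^2(\mathcal D)$ [27, Theorem 2.6.7].

By Lemma 2.3, each $\Psi(w)$ is within $\rho/2$ in $L^2$ of a function $P/Q$ that is bounded by $Ce^BB^{L/2}$ and has degree at most $N\le C(B+\log(1/\rho))^C$. Its subgraph is $\{(x,t):P(x)-tQ(x)>0\}$. The two facts apply with $n=2(N+1)^d$. ∎

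### 2.5. Outputs of networks near edges

For an integer $K\ge1$, let $\mathcal H_K$ be the set of functions that are real on $\mathcal D$, and holomorphic and bounded by $K$ on the $1/K$-neighborhood of $\mathcal D$ in $\mathbb C^d$.

**Definition 2.6.** The class $\mathcal P_K$ of *piecewise analytic functions* consists of the sums
$$\sum_{i=1}^Kf_i\prod_{j=1}^K\mathbf 1\{g_{ij}>0\},\qquad f_i,g_{ij}\in\mathcal H_K,$$
where $|\{x\in\mathcal D:|g_{ij}(x)|\le s\}|\le Ks^{1/K}$ for $0<s<1$.

By the Łojasiewicz sublevel estimate, every nonzero function analytic near $\mathcal D$ satisfies the last condition for some $K$. The edges may have corners, cross, or lie arbitrarily close together.

We also use two *model edges* $u^\dagger=\operatorname{sgn}g$, each with an effective depth $\ell$.

- *Flat edge:* $g(x)=x_1$ and $\ell=L\ge1$.
- *Closed edge:* $d\ge2$, $L\ge2$ and $\ell=L-1$. Here $g\in\mathcal H_K$, its zero set $\Gamma$ in $\mathcal D$ is nonempty and contained in $\operatorname{int}\mathcal D$, and $\nabla g\ne0$ on $\Gamma$.

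The following lemma is proved in Appendix A.

**Lemma 2.7.** *In each case below, for small $\eta$ there is a vector $w^*$ of width $m$, with output weights bounded by $C$, such that $v=\Psi(w^*)-u^\dagger$ satisfies the stated bounds.*

*(i) If $L\ge3$ and $u^\dagger\in\mathcal P_K$, then $|w^*|\le\eta^{-C}$ and $\|v\|_{L^2}\le\eta$, uniformly over $\mathcal P_K$.*

*(ii) If $u^\dagger$ is a model edge, $M$ is a fixed positive power of $1/\eta$, and $\delta=M^{-\ell}$, then $|w^*|\preceq M$ and $\|v\|_{H^{-\kappa}}+\|v\|_{p,\infty}\le C\delta^{\kappa+1/2}$.*

We next show that weights of size $M$ cannot produce a substantially sharper edge.

**Theorem 2.8.** *Let $|w_{\rm hid}|\le W$ and $|V^{(L)}|\le W'$, with $W\ge1$ and $W'\ge2$. For the flat edge,*
$$\mathcal E(\Psi(w),u^\dagger)\ge c\,W^{-L}/\log^2W'.$$
*For a closed edge, if also $R_{\rm C}(w)\le B$ with $B\ge1$, then*
$$\mathcal E(\Psi(w),u^\dagger)\ge c\,B^{-2}W^{-(L-1)}/\log^2W'.$$

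*Proof.* We first work on a single segment $\{x+se:|s|\le\varrho\}\subset\mathcal D$, where $|e|=1$ and $u^\dagger$ equals $1$ on one half and $-1$ on the other. Write the first-layer neurons as $\tanh z_i(x)$, with $z_i(x)=\omega_i\cdot x+b_i$, and put
$$\Lambda(x)^2=\sum_i|\omega_i|^2e^{-4|z_i(x)|}.$$
Suppose that, for a small constant $c_0$,
$$W\varrho\le c_0,\qquad W^{L-1}\Lambda(x)\varrho\le c_0. \tag{6}$$
For real $z$ and complex $z'$ with $|z'-z|\le1/2$, we have $|\tanh'z'|\le Ce^{-2|z|}$. Let $s$ be complex with $|s|\le\varrho$. By (6) and induction over the layers, the input of every neuron moves by at most $1/2$, and
$$|h^{(l)}(x+se)-h^{(l)}(x)|\le C^lW^{l-1}\Lambda(x)\varrho\le1\qquad(1\le l\le L).$$
Thus $f(s)=\Psi(w)(x+se)$ is holomorphic for $|s|<\varrho$, with $|f-f(0)|\le W'$. A Taylor polynomial $T$ of some degree $1\le k\le C\log W'$ is within $1/8$ of $f$ on $I=[-\varrho/2,\varrho/2]$.

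Let $G=\max_I|T|$. By Markov's inequality for polynomials, $|T'|\le2k^2G/\varrho$ on $I$. So $T$ varies by at most $G/16$ on subintervals of length $\varrho/(32k^2)$. If $G\ge4$, then $|T|\ge3$ on one such interval. If $G<4$, then $|T-T(0)|\le1/4$ on the two such intervals adjacent to $0$, and $|T(0)-u^\dagger|\ge1$ on one of them. In both cases,
$$|f-u^\dagger|\ge\tfrac12\quad\text{on an interval of length at least }c\varrho/\log^2W'. \tag{7}$$

For the flat edge we have $\Lambda\le W$, so (6) holds with $\varrho=c_0W^{-L}$ on every normal segment. Integrating (7) over the edge gives the first claim.

For a closed edge, $\Gamma$ is a compact smooth hypersurface. At a point farthest from the origin its curvature is definite. Near this point, $\Gamma$ is a graph $x(x')=x'+\phi(x')e$ over a ball $U\subset e^\perp$, with $\nabla^2\phi\le-c\,\mathrm{Id}$. After shrinking $U$, segments of a fixed length in direction $e$ centered on this graph cross $\Gamma$ only once.

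For a unit vector $\omega$ and real $b$, consider the function $\omega\cdot x(x')+b$ on $U$. If $|\omega\cdot e|$ is small, one of its directional derivatives is at least $1/2$ throughout $U$. Otherwise it is uniformly convex or uniformly concave. In either case its modulus is at most $t$ only on a set of measure $C\sqrt t$ or less. Hence
$$\int_Ue^{-|z_i(x(x'))|}\,dx'\le C|\omega_i|^{-1/2}.$$
By (5), at most $2B$ neurons have $|\omega_i|>1$, and
$$\Lambda^2\le2B+\Big(\sum_{|\omega_i|>1}|\omega_i|^{1/2}e^{-|z_i|}\Big)^4.$$
The inner sum has integral at most $CB$ over $U$. So $\Lambda\le CB^2$ on at least half of $U$. There (6) holds with $\varrho=cB^{-2}W^{1-L}$, because $L\ge2$. Integrating (7) over these points gives the second claim. ∎

## 3. Bayesian inference with neural network priors

Let $\mathcal Y$ be a separable Hilbert space. From now on, $A:L^2(\mathcal D)\to\mathcal Y$ is linear and *smoothing of order $\kappa$*, in the sense that
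$$c\|v\|_*\le\|Av\|\le C\|v\|_{H^{-\kappa}}\qquad(v\in L^2(\mathcal D)). \tag{8}$$
Examples are given in Sec. 4. For a model edge and $\theta>0$, we balance the misfit against the cost of the weights by choosing
$$\delta=\eta^{2/(2\kappa+1+\theta/\ell)},\qquad M=\delta^{-1/\ell},\qquad\text{so that}\quad\delta^{\kappa+1/2}=\eta M^{\theta/2}. \tag{9}$$

### 3.1. Reconstructions based on minimizers

In this subsection only, the noise is bounded: $y\in\mathcal Y$ and $\|y-Au^\dagger\|\le\eta$. The MAP objective of [15] is
$$J(w)=\frac1{2\eta^2}\|A\Psi(w)-y\|^2+R(w).$$
We consider it on networks of any width $D$ with $m\le D\le\infty$.

**Theorem 3.1.** *The following hold for small $\eta$, uniformly in $D$ and $y$.*

*(i) Let $L\ge3$ and $u^\dagger\in\mathcal P_K$. Let $R(w)$ be $R_{\rm C}(w)$ or $R_{\rm C}(w_{\rm hid})+R_{\rm G}(V^{(L)})$. Then $\inf J\le C\log^C(1/\eta)$, and every $w$ satisfies*
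$$\mathcal E(\Psi(w),u^\dagger)\le C\big(J(w)+\log(1/\eta)\big)^C\eta^{2/(2\kappa+1)}.$$

*(ii) Let $R=R_{\rm G}$, and let $u^\dagger$ be the flat edge. Every $w$ with $J(w)\le\inf J+1$ satisfies*
$$\mathcal E(\Psi(w),u^\dagger)\succeq\eta^{2/(2\kappa+1+2/L)}.$$

*Proof.* (i) The vector $w^*$ of Lemma 2.7(i) has $J(w^*)+R_{\rm C}(w^*)\le Cm^2\log(1/\eta)$. Every $w$ satisfies
$$R_{\rm C}(w)\le2J(w),\qquad\|A(\Psi(w)-\Psi(w^*))\|\le\eta\big(C+\sqrt{2J(w)}\big).$$
Apply (8), Theorem 2.5(i) and (2).

(ii) Take $M$ from (9) with $\theta=2$. Lemma 2.7(ii) gives $\inf J\preceq M^2$, so $|w|\preceq M$. Apply Theorem 2.8. ∎

Part (i) applies in particular to local minimizers, whose error it bounds in terms of the attained value of $J$.

### 3.2. Contraction of the posterior distribution

We return to (1) with $u=u^\dagger$ and Gaussian white noise $\xi$ on $\mathcal Y$. The posterior on the weights is given by
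$$\frac{d\mu^y}{d\mu^0}(w)\propto\exp\Big(\frac{\langle y,A\Psi(w)\rangle}{\eta^2}-\frac{\|A\Psi(w)\|^2}{2\eta^2}\Big).$$
We say that bounds hold *under the posterior* if, for small $\eta$, they hold uniformly on a set of weights whose expected posterior probability is at least $1-4\eta^2$.

**Theorem 3.2.** *Assume (8) and Assumption 2.2, and let $q$ have order $\theta$. Write $u=\Psi(w)$.*

*(i) Let $\theta=0$ and $L\ge3$. For every $K$, uniformly over $u^\dagger\in\mathcal P_K$, under the posterior*
$$\|u-u^\dagger\|_{p,\infty}\preceq\eta\qquad\text{and}\qquad\mathcal E(u,u^\dagger)\preceq\eta^{2/(2\kappa+1)}.$$
*If the output weights are Gaussian, then also $\|u-u^\dagger\|_{L^2}^2\preceq\eta^{2/(2\kappa+1)}$.*

*(ii) Let $\theta>0$, and let $u^\dagger$ be a flat edge ($\ell=L$) or a closed edge ($\ell=L-1$). Under the posterior,*
$$\eta^{2/(2\kappa+1+\theta/\ell)}\preceq\mathcal E(u,u^\dagger)\preceq\eta^{2/(2\kappa+1+\theta/\ell)}.$$

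*In particular, for $L\ge3$, the bound $\mathcal E(u,u^\dagger)\preceq\eta^{2/(2\kappa+1)}$ holds under the posterior for all piecewise analytic $u^\dagger$ if and only if $\theta=0$.*

The probabilistic part of the proof is the following lemma.

**Lemma 3.3.** *Make the assumptions of Theorem 3.2, and let $M$ be a fixed positive power of $1/\eta$. Suppose that $w^*$ has width $m$, output weights bounded by $C$, and*
$$|w^*|\preceq M,\qquad\|A(\Psi(w^*)-u^\dagger)\|\le C\eta M^{\theta/2}.$$
*Then, under the posterior, the following hold together.*

- *$\|A(\Psi(w)-u^\dagger)\|\preceq\eta M^{\theta/2}$ and $R_{\rm C}(w)\preceq1$.*
- *If $\theta>0$, then $|w_{\rm hid}|\preceq M$ and $|V^{(L)}|\le\eta^{-C}$.*
- *If $\theta=0$ and the output weights are Gaussian, then $|V^{(L)}|\preceq1$.*

*Proof.* Put $F(w)=\eta^{-1}A(\Psi(w)-u^\dagger)$, and let $\gamma$ be as in Definition 2.1.

*Step 1: prior mass.* By (3), there is a fixed positive power $\rho$ of $\eta$ such that $|w-w^*|\le\rho$ implies $\|F(w)\|\le CM^{\theta/2}$. Let $I=\{i:\tau_i\ge\rho^4\}$. For small $\eta$, this set contains the support of $w^*$. Since $\#I\le\rho^{-4s}\sum_i\tau_i^s$ for every $s>0$, we have $\#I\preceq1$. For small $\eta$, also
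$$\mathbb E\sum_{i\notin I}|w_i|^\gamma\le C\rho^{2\gamma}\sum_i\tau_i^{\gamma/2}\le\tfrac12(\rho/2)^\gamma.$$
As $\gamma\le2$, the weights outside $I$ have $\ell^2$ norm at most $\rho/2$ with probability at least $1/2$.

For $i\in I$, we require $|\zeta_i-w_i^*/\tau_i|\le\rho/(2\#I)$. The centers satisfy $|w_i^*/\tau_i|\preceq M$ for hidden weights and $|w_i^*/\tau_i|\preceq1$ for output weights. For every $\nu>0$ we have $\log(1/q(z))\le C_\nu(1+|z|)^{\theta+\nu}$. Hence the negative logarithm of the probability of each requirement is $\preceq M^\theta$. By independence, there is a number $B_0$ such that
$$2\log(1/\eta)\le B_0\preceq M^\theta,\qquad\mu^0(\|F\|^2\le B_0)\ge e^{-B_0}. \tag{10}$$

*Step 2: bounds on the weights.* We construct a set $S$, with $\mu^0(S^c)\le e^{-4B_0}$, on which the asserted bounds on $R_{\rm C}(w)$, $w_{\rm hid}$ and $V^{(L)}$ hold.

Consider a group of weights whose $\zeta_i$ have a common density of order $\theta'>0$. For $0<\vartheta<\theta'$ we have $\mathbb P(|\zeta_i|>z)\le Ce^{-z^\vartheta}$. For $W\ge1$, the probability that $|w_i|>W\sqrt{\tau_i}$ for some $i$ in the group is thus at most
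$$C\sum_i\exp(-W^\vartheta\tau_i^{-\vartheta/2})\le Ce^{-W^\vartheta/2}\sum_i\tau_i.$$
Here we used $ab\ge(a+b)/2$ for $a,b\ge1$. Since $\vartheta<\theta'$ is arbitrary, the probability is at most $\frac12e^{-4B_0}$ for some $W\preceq B_0^{1/\theta'}$.

Outside this event, the group has $\ell^2$ norm $\preceq W$. For every $s\in(0,2]$, it contributes at most $(2/s)W^s\sum_i\tau_i^{s/2}$ to $R_{\rm C}$. As $W\le\eta^{-C}$, the contribution is $\preceq1$.

If $\theta>0$, we apply this to the hidden weights and to the output weights. If $\theta=0$, we apply it to the output weights when they are Gaussian, and we also use
$$\mu^0(R_{\rm C}>B)\le e^{-\gamma B/2}\prod_i\mathbb E(1+w_i^2)^{\gamma/2}\le\exp\Big(C\sum_i\tau_i^\gamma-\frac{\gamma B}2\Big).$$
In this case $B_0\preceq1$, so the right side is at most $\frac12e^{-4B_0}$ for some $B\preceq1$.

*Step 3: testing.* By Theorem 2.5(ii), $F(S)$ is covered by at most $e^{B_1}$ unit balls, where $B_0\le B_1\preceq M^\theta$. The posterior density is proportional to
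$$\mathcal L(w)=\exp\big(\langle\xi,F(w)\rangle-\tfrac12\|F(w)\|^2\big),\qquad\mathbb E\,\mathcal L(w)=1.$$
Let $\bar F$ be the prior mean of $F$ conditioned on $\|F\|^2\le B_0$. Jensen's inequality and (10) give
$$\int\mathcal L\,d\mu^0\ge\exp\big(\langle\xi,\bar F\rangle-\tfrac32B_0\big).$$
Since $\|\bar F\|^2\le B_0$, this is at least $e^{-3B_0}$ with probability at least $1-e^{-B_0}$.

The part of $F(S)$ with norm above $9\sqrt{B_1}$ is covered by those balls whose centers $F_j$ have norm at least $8\sqrt{B_1}$. Put $e_j=F_j/\|F_j\|$. The event $\Omega$ that $\langle\xi,e_j\rangle\le2\sqrt{B_1}$ for all these $j$ has probability at least $1-e^{-B_1}$. If $F(w)$ lies in the $j$th ball, then $\langle F(w),e_j\rangle\ge7\sqrt{B_1}$. The Cameron–Martin formula gives
$$\mathbb E[\mathbf 1_\Omega\mathcal L(w)]\le\mathbb P\big(\mathcal N(0,1)\le-5\sqrt{B_1}\big)\le e^{-12B_1}.$$
By Fubini's theorem,
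$$\mathbb E\,\mu^y\big(S^c\cup\{\|F\|>9\sqrt{B_1}\}\big)\le e^{-B_0}+e^{-B_1}+e^{3B_0}\big(e^{-4B_0}+e^{-12B_1}\big)\le4\eta^2.$$
This proves the lemma. ∎

*Proof of Theorem 3.2.* (i) Apply Lemma 3.3 to the vector $w^*$ of Lemma 2.7(i), which has $R_{\rm C}(w^*)\preceq1$. By (8), under the posterior $\|u-\Psi(w^*)\|_*\preceq\eta$ and $R_{\rm C}(w)\preceq1$. Theorem 2.5(i) gives $\|u-\Psi(w^*)\|_{p,\infty}\preceq\eta$, and hence $\|u-u^\dagger\|_{p,\infty}\preceq\eta$. The bound on $\mathcal E$ is (2) with $G=1$.

For Gaussian output weights, Lemmas 2.3 and 3.3 give $|u|\le|V^{(L)}||h^{(L)}|\preceq1$. So (2), with some $G\preceq1$, bounds the full $L^2$ error. All constants depend on $u^\dagger$ only through $K$.

(ii) Take $\delta$ and $M$ from (9), and apply Lemma 3.3 to the vector $w^*$ of Lemma 2.7(ii). The argument in (i) gives $\|u-u^\dagger\|_{p,\infty}\preceq\delta^{1/p}$, so $\mathcal E(u,u^\dagger)\preceq\delta$. On the same set of weights, Theorem 2.8 applies with $W\preceq M$, $W'=\eta^{-C}$ and $B\preceq1$. It gives $\mathcal E(u,u^\dagger)\succeq M^{-\ell}=\delta$.

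The last assertion follows because the flat edge is piecewise analytic. ∎

### 3.3. Comparison with other methods

The exponent in Theorem 3.2(i) is minimax, and Gaussian priors on $u$ do not reach it. Both facts follow from classical arguments (compare [4, 13]), which we give in Appendix B.

**Proposition 3.4.** *Assume (8). Let $K$ be sufficiently large and $\eta$ sufficiently small.*

*(i) Every estimator $\hat u$, possibly randomized, satisfies*
$$\sup_{u^\dagger\in\mathcal P_K}\mathbb P\big(\mathcal E(\hat u,u^\dagger)\ge c\eta^{2/(2\kappa+1)}\big)\ge c.$$

*(ii) For every Gaussian prior on $L^2(\mathcal D)$, possibly depending on $\eta$, a posterior draw $u$ satisfies*
$$\sup_{u^\dagger\in\mathcal P_K}\mathbb E\,\mathcal E(u,u^\dagger)\ge c\eta^{2/(2\kappa+1+d)}.$$

## 4. Examples

**Problem 1 (deblurring).** Let $A=(I-\lambda\Delta)^{-1}$ on $L^2(\mathcal D)$, with $\lambda>0$ and Neumann boundary conditions. For $d=2$, this is the blurring operator in the second experiment of [15], here observed on the whole domain.

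Condition (8) holds with $\kappa=2$. The lower bound follows from $\int v\varphi=\int(Av)(\varphi-\lambda\Delta\varphi)$ for $\varphi\in C_c^\infty(\operatorname{int}\mathcal D)$. For the upper bound, write $\langle Av,\psi\rangle=\int v\,A\psi$. By even reflection and a cutoff, $A\psi$ extends to a function with $H^2(\mathbb R^d)$ norm at most $C\|\psi\|_{L^2}$.

Table 1 lists the results for $d=2$ and the depth $L=3$ used in [15].

| Prior | Truth | Error $\mathcal E$, up to $\eta^{o(1)}$ |
|---|---|---|
| Cauchy or Cauchy–Gaussian network | worst case in $\mathcal P_K$ | $\eta^{2/5}$ (minimax) |
| Gaussian network | flat edge | $\eta^{6/17}$ |
| Gaussian network | closed edge | $\eta^{1/3}$ |
| Any Gaussian prior on $u$ | worst case in $\mathcal P_K$ | at least $\eta^{2/7}$ in expectation |

*Table 1. Posterior errors for Problem 1, with $K$ large. The network priors satisfy Assumption 2.2.*

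**Problem 2 (tomography).** The planar Radon transform satisfies (8) with $\kappa=1/2$, since $\|Av\|\asymp\|v\|_{H^{-1/2}}$ for functions supported in a fixed ball [19, Theorem II.5.1]. Let $L=3$, and let Assumption 2.2 hold. The Cauchy–Gaussian posterior then recovers every piecewise analytic image with squared $L^2$ error at most $\eta^{1-o(1)}$. With Gaussian weights, the error $\mathcal E$ for a single circular edge is $\eta^{2/3+o(1)}$.

## 5. Summary and conclusions

For mildly ill-posed linear problems and priors satisfying Assumption 2.2, the advantage of Cauchy weights observed in [15] is a difference in convergence exponents. We draw four conclusions.

(1) With three hidden layers, one fixed Cauchy prior attains the minimax exponent over piecewise analytic functions for all operators satisfying (8).

(2) The dividing line is $\theta=0$. Having no exponential moment, which is the definition of heavy tails in [15], is not enough, since it allows $0<\theta<1$.

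(3) Depth partly compensates for light tails. For the model edges, the tail and the depth enter only through $\theta/\ell$, and curvature costs exactly one layer.

(4) Several cases are not covered: blurring by a Gaussian kernel, finitely many point observations, and edges of finite smoothness. The posterior results also exclude identically distributed weights at widths polynomial in $1/\eta$, and their infinite-width limits. Optimality refers to the classes $\mathcal P_K$, which contain thin layers. An edge known to be isolated can be located faster when $\kappa>1/2$; see [21]. We make no claim about the cost of sampling or optimization.

## Appendix A. Proof of Lemma 2.7

*Analytic functions.* Let $g\in\mathcal H_K$, let $\rho>0$ be small, and put $n=\log(1/\rho)$. We first construct a sum
$$\tilde g(x)=\sum_ic_i\tanh(\omega_i\cdot x+b_i),\qquad\|g-\tilde g\|_{L^\infty(\mathcal D)}\le\rho, \tag{11}$$
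with at most $Cn^{2d+3}$ terms and all parameters bounded by $Cn^2$.

Choose a Gevrey cutoff $\chi$ with $|\partial^\alpha\chi|\le C^{1+|\alpha|_1}(\alpha!)^2$, equal to $1$ on $\mathcal D$ and supported within distance $1/(2K)$ of it. By Cauchy's estimates, $\chi g$ satisfies bounds of the same form. Its Fourier coefficients on $(-\pi,\pi)^d$ are therefore $O(e^{-c\sqrt{|k|}})$. So $g$ is within $\rho$ of a sum
$$\sum_{|k|\le Cn^2}a_k\sin(k\cdot x+\phi_k),\qquad\sum_k|a_k|\le C,\quad|\phi_k|\le\pi.$$

Put $\beta(z)=\tanh(z+1)-\tanh(z-1)$. The Fourier transform of $\operatorname{sech}^2$ gives
$$\int_{\mathbb R}\beta(z-s)\sin s\,ds=\frac{2\pi\sin1}{\sinh(\pi/2)}\,\sin z.$$
For real $z$, the integrand is holomorphic on $|\operatorname{Im}s|\le1$ and bounded there by $Ce^{-2|z-\operatorname{Re}s|}$. By Poisson summation, the trapezoidal rule with step $1/n$ has error $O(e^{-2\pi n})$. We need only $|z|\le Z$, where $Z\le Cn^2$, and the nodes with $|s|>Z+n$ contribute $O(e^{-2n})$. Each sine thus requires $O(n^3)$ neurons. The total error is $O(\rho)$, and replacing $\rho$ by $\rho/C$ gives (11).

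*Part (i).* Let $\tanh^{\circ k}$ denote the $k$-fold iterate. Choose $G=G(K,L)$ so large that $F_i=(\tanh^{\circ(L-1)})^{-1}(f_i/G)$ belongs to $\mathcal H_K$. Put $\rho=\eta^{5K}$.

The first layer supplies the approximations $\tilde g_{ij}$ and $\tilde F_i$ from (11). For small $\eta$, this takes at most $m$ neurons. The second layer computes
$$s_{ij}=\tanh(\tilde g_{ij}/\rho),\qquad t_i=\tanh\tilde F_i.$$
With $S_i=\rho^{-1}\sum_j(s_{ij}-1)$, the remaining $L-2$ layers produce
$$\Psi(w^*)=G\sum_i\big[\tanh^{\circ(L-2)}(t_i+S_i)-\tanh^{\circ(L-2)}(S_i)\big].$$
The weights satisfy the required bounds.

Consider a point where $|g_{ij}|\ge\sqrt\rho$ for all $i,j$. There $|s_{ij}-\operatorname{sgn}g_{ij}|\le2e^{-1/\sqrt\rho}$. If $g_{ij}>0$ for all $j$, then $|S_i|\le C\rho$, and the $i$th term equals $f_i+O(\rho)$. Otherwise $S_i\le-1/\rho$, and the term is $O(\rho)$.

The remaining points have measure at most $C\rho^{1/(2K)}=C\eta^{5/2}$, and the error is bounded on them. Hence $\|v\|_{L^2}\le C\eta^{5/4}\le\eta$.

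*Part (ii).* We build an edge profile whose error has vanishing moments. Let $N=\lceil\kappa\rceil$ and $T(s)=\tanh(Ms)$, and define
$$\Phi(s)=\sum_{j=1}^{N+1}c_j\tanh\big(jM\,T^{\circ(\ell-1)}(s)\big).$$
This is a network with $\ell$ hidden layers.

The odd function $\sigma(t)=MT^{\circ(\ell-1)}(\delta t)$ tends to $t$ pointwise as $M\to\infty$. Since $\tanh z\ge\frac12\min(z,1)$ for $z\ge0$, we have $\sigma(t)\ge2^{1-\ell}\min(t,M)$ for $t\ge0$. The odd functions
$$e_j(t)=\big(\tanh(j\sigma(t))-\operatorname{sgn}t\big)\mathbf 1\{|t|\le\sqrt M\}$$
are therefore bounded by $2e^{-c|t|}$. We impose the $N+1$ conditions
$$\sum_jc_j=1,\qquad\sum_jc_j\int t^ke_j(t)\,dt=0\quad(k=1,3,\dots,2N-1).$$
By dominated convergence, $\int t^ke_j\to-\gamma_kj^{-k-1}$, with $\gamma_k>0$. Up to row scaling, the limiting system is a Vandermonde system in the nodes $j^{-2}$. For large $M$ it thus has a solution with $|c_j|\le C$.

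Put $\Theta=\sum_jc_je_j$. All its moments of order less than $N$ vanish. So its $N$-fold primitive $\Theta_N$ is also supported in $[-\sqrt M,\sqrt M]$, and $|\Theta|+|\Theta_N|\le Ce^{-c|t|}$.

For the flat edge, take $\Psi(w^*)=\Phi(x_1)$. For a closed edge, take $\Psi(w^*)=\Phi(\tilde g)$, using (11) with $\rho=\delta^{\kappa+2}$. In both cases there are $L$ hidden layers, the width is at most $m$, and $|w^*|\preceq M$. Since $\Phi$ is $C/\delta$-Lipschitz and $e^{-c\sqrt M}\le C\delta^{\kappa+1}$,
$$v=\Theta(g/\delta)+O(\delta^{\kappa+1})\quad\text{uniformly on }\mathcal D.$$

The main term is supported in $\{|g|\le M^{-1/2}\}$, where $|\nabla g|\ge c$. For each $s>0$, the coarea formula gives
$$\int_{\mathcal D}\big(|\Theta(g/\delta)|^s+|\Theta_N(g/\delta)|^s\big)\le C_s\delta.$$
The case $s=p$ proves the bound on $\|v\|_{p,\infty}$.

With $X=|\nabla g|^{-2}\nabla g\cdot\nabla$, we have $\Theta(g/\delta)=\delta^NX^N[\Theta_N(g/\delta)]$. Integrate by parts $N$ times against a function in $H^N(\mathbb R^d)$. No boundary terms arise. For a closed edge the support is interior, and for the flat edge $X=\partial_1$ is tangent to the faces that the support meets. Hence $\|\Theta(g/\delta)\|_{H^{-N}}\le C\delta^{N+1/2}$. Interpolation with the $L^2$ bound $C\delta^{1/2}$ gives
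$$\|\Theta(g/\delta)\|_{H^{-\kappa}}\le C\delta^{\kappa+1/2}, \tag{12}$$
which completes the proof. ∎

## Appendix B. Proof of Proposition 3.4

(i) Let $N=\lceil\kappa\rceil$, $\delta=\eta^p$ and
$$\Theta=\sum_{j=0}^N(-1)^j\binom Nj\mathbf 1_{(j,j+1)}.$$
The $N$-fold primitive of $\Theta$ is a compactly supported B-spline. So the proof of (12) applies to $u_1=\Theta(x_1/\delta)$, and gives $\|Au_1\|\le C\eta$.

Both $0$ and $u_1$ lie in $\mathcal P_K$. The total variation distance between their data distributions is bounded away from one, while $\mathcal E(u_1,0)\ge\delta$. Since $\sqrt{\mathcal E}$ is a metric, the events $\mathcal E(\hat u,0)<\delta/4$ and $\mathcal E(\hat u,u_1)<\delta/4$ are disjoint. The two error probabilities therefore sum to at least a positive constant.

(ii) The posterior is Gaussian with a covariance that does not depend on $y$. Its mean is an affine function of $y$ with Hilbert–Schmidt linear part. For almost every $x$, we can thus write
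$$u(x)=a_x+\langle\psi_x,y\rangle+\text{an independent centered Gaussian variable},$$
with $\psi_x\in\mathcal Y$.

Let $u_z$ be the indicator of the ball with radius $1/8$ and center $z\in Z=[-\frac34,\frac34]^d$, and fix $x\in[-\frac14,\frac14]^d$. By (8), $A^*\psi_x$ is the restriction of some $\varphi\in H^\kappa(\mathbb R^d)$ with norm at most $C\|\psi_x\|$. When $u^\dagger=u_z$, the variable $u(x)$ is Gaussian, with mean $G(z)=a_x+\varphi*u_0(z)$ and variance at least $\eta^2\|\psi_x\|^2$.

Put $s=\kappa+(d+1)/2$ and $t=\eta^{1/s}$. Let $\Delta$ be the forward difference of order $\lceil s\rceil$ and step $t$ in $z_1$. Since $|\hat u_0(\omega)|\le C(1+|\omega|)^{-(d+1)/2}$, we have $\|\Delta G\|_{L^2}\le C\eta\|\psi_x\|$. In contrast, $|\Delta u_z(x)|=1$ whenever $|z-x|<1/8<|z+te_1-x|$, and such $z$ have measure at least $ct$. Integrating over them gives
$$ct\le\int_Z\min(|G(z)-u_z(x)|^2,1)\,dz+\min(\eta^2\|\psi_x\|^2,1).$$
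Every Gaussian variable $Y$ satisfies $\mathbb E\min(Y^2,1)\ge c\min(\mathbb EY^2,1)$. So the truncated risk at $x$, averaged over $z\in Z$, is at least $ct$. Integration over $x$ proves the claim, since $t=\eta^{2/(2\kappa+1+d)}$. ∎
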